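# VARIANCE LOCKING IN LOGNORMAL STOCHASTIC GALERKIN SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for stochastic Galerkin mixed discretizations of lognormal Darcy flow are usually assessed by varying two parameters independently: the total degree $d$ of the Hermite chaos and the standard deviation $\sigma$ of the log-permeability. We ask how $d$ must grow with $\sigma$ for the discrete solution to be accurate. For deterministic sources and boundary data, we bound the relative energy error that the chaos approximation causes in the flux by an explicit function of $\sigma$ and $d$ alone. The bound does not depend on the number of random variables, the correlation structure, the domain or the mesh.

A two-layer medium gives a matching lower bound for the error in the mean outflow, for all $\sigma\ge1$ and all $d$. It follows that the least degree guaranteeing a fixed relative energy error for all such problems is asymptotic to $(4/\pi^2)\sigma^2\log^2\sigma$ as $\sigma\to\infty$. On any fixed lowest-order Raviart–Thomas discretization of a flow cell, the order $\sigma^2\log^2\sigma$ is also necessary for every elementwise constant field with constant mean and variance and fixed correlations, provided that no perfectly correlated channel joins the inlet to the outlet.

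**Key words.** saddle point matrices, stochastic Galerkin finite element method, lognormal random field, a priori error bounds, locking, Hermite polynomials

**AMS subject classifications.** 35R60, 41A10, 65C20, 65N15, 65N30

## 1. Introduction.

This paper concerns the accuracy of the solutions of linear systems with coefficient matrices

$$
\widehat C=\begin{bmatrix}\widehat A&\widehat B^\top\\ \widehat B&0\end{bmatrix},\qquad \widehat A=\sum_{|\alpha|\le 2d}G_\alpha\otimes A_\alpha,\qquad \widehat B=I\otimes B. \tag{1.1}
$$

They result from discretizing Darcy flow in a lognormal medium with mixed finite elements in space and with polynomials of total degree $d$ in $M$ Gaussian variables. The $A_\alpha$ are weighted mass matrices, $B$ is a discrete divergence, and the $G_\alpha$ contain triple products of Hermite polynomials.

Powell and Ullmann [17] studied preconditioners for these stochastic Galerkin (SG) systems. They noted that the lognormal model, unlike the affine one, places no restriction on the standard deviation $\sigma$ of the underlying Gaussian field. They also found that their practical preconditioners deteriorate when $\sigma$ and $d$ are both large. This raises a question that comes before the choice of solver. *For a given $\sigma$, how large must $d$ be for the system to be worth solving?* It is not even clear that the answer is finite if $M$ may be arbitrarily large and the correlation length arbitrarily small.

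We show that the answer is governed by the quantity

$$
\Theta(\sigma,d):=\sigma\,(\sigma+\sqrt d)\,e^{-\pi\sqrt d/\sigma}. \tag{1.2}
$$

Assume that the source and boundary data are deterministic and that $\sigma\ge1$. We measure the SG flux, in the energy norm, against the finite element flux for the same mesh and coefficient. The squared relative error is then always at most $e^{C\Theta}-1$, and for a two-layer medium it is at least $1-e^{-c\Theta}$. Here $c$ and $C$ are positive absolute constants. The worst-case error therefore has a sharp transition at

$$
d\sim\frac{4}{\pi^2}\,\sigma^2\log^2\sigma\qquad(\sigma\to\infty). \tag{1.3}
$$

Below this degree the computed mean flow through the two layers is a vanishing fraction of the true one. Following [3], we call this *locking*. We also show that, on a fixed mesh, locking up to a degree of order $\sigma^2\log^2\sigma$ occurs for a large class of correlation matrices, including those of Matérn type.

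A priori bounds for mixed SG methods were obtained in [7] for uniformly bounded coefficients. For lognormal coefficients, the primal formulation is analyzed in weighted spaces in [10], [11], [13] and [16], and adaptive methods are studied in [9]. The root-exponential convergence of Hermite expansions of functions analytic in a strip goes back to Hille [12] and was applied to random PDEs in [2]. Dimension-independent approximation rates are proved in [4], [8] and [13] under summability conditions on an expansion of the Gaussian field. The constants in these results depend on that expansion, and the results do not identify the degree required at a given variance. We know of no earlier bound for the relative SG error in terms of $\sigma$ and $d$ alone, and of no earlier lower bound of the order (1.3).

Our upper bound uses no smoothness of the solution with respect to the random variables. It rests on a filter for chaos expansions that preserves the mean, removes all degrees above $d$, and is almost a contraction for every Gaussian measure shifted by at most $\sigma$.

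**1.1. Outline.** Section 2 sets out the model problem and its discretization. The filter is constructed in Section 3 and gives the error bounds of Section 4. In Section 5 we prove the matching lower bound and determine the required degree. General correlation matrices are treated in Section 6.

## 2. Lognormal Darcy flow problem.

Let $D\subset\mathbb R^2$ be a bounded polygon and let $\xi$ be a standard Gaussian vector in $\mathbb R^M$. We write $\rho$ for its density and $\langle\cdot\rangle$ for the expectation. We consider

$$
T_M^{-1}q+\nabla u=0,\quad \nabla\cdot q=f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D_D,\qquad n\cdot q=0\ \text{ on }\partial D_N,
$$

where $f$ and $g$ do not depend on $\xi$.

**2.1. Lognormal coefficient.** We assume that

$$
T_M^{-1}(x,\xi)=t_0(x)\exp\big(s(x)\cdot\xi-\tfrac12|s(x)|^2\big),\qquad |s(x)|\le\sigma. \tag{2.1}
$$

Here $s:D\to\mathbb R^M$ and $t_0$ are measurable, $t_0$ lies between two positive constants, and $|\cdot|$ is the Euclidean norm. Thus $\sigma$ bounds the pointwise standard deviation of $\log T_M$. The chaos expansion used in [17] sums to (2.1) with $s_m=-\sigma_G\sqrt{\lambda_m}\,k_m$, where $(\lambda_m,k_m)$ are the Karhunen–Loève eigenpairs. In that setting one can take $\sigma=\sigma_G$ for every $M$.

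For $s\in\mathbb R^M$ define

$$
(v,w)_s:=\langle v(\cdot+s)\,w(\cdot+s)\rangle=\big\langle e^{s\cdot\xi-|s|^2/2}\,vw\big\rangle,\qquad \|v\|_s^2:=(v,v)_s .
$$

**2.2. Mixed discretization.** Let

$$
a(q,r)=\int_DT_M^{-1}q\cdot r\,dx,\qquad b(r,v)=-\int_Dv\,\nabla\cdot r\,dx,\qquad \ell(r)=-(g,n\cdot r)_{\partial D_D}.
$$

All integrals are evaluated exactly. Let $V_h\subset H(div;D)$, with zero normal trace on $\partial D_N$, and $W_h\subset L^2(D)$ be finite element spaces for which the matrix $B$ of $b$ has full row rank. Write $Z_h\subset V_h$ for the kernel of $B$. For each $\xi$, the finite element solution $(q_h,u_h)\in V_h\times W_h$ satisfies

$$
a(q_h,r)+b(r,u_h)=\ell(r),\qquad b(q_h,v)=-(f,v)\qquad\forall\,(r,v)\in V_h\times W_h. \tag{2.2}
$$

It grows at most exponentially in $|\xi|$.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials and $S_d=\operatorname{span}\{\psi_\alpha:|\alpha|\le d\}$. The SG solution $(q_{hd},u_{hd})\in(V_h\times W_h)\otimes S_d$ satisfies the expectation of (2.2) for all test functions in this space. The coefficient matrix is (1.1). The energy norm is

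$$
\|r\|_E^2:=\langle a(r,r)\rangle=\int_Dt_0(x)\,\|r(x,\cdot)\|_{s(x)}^2\,dx. \tag{2.3}
$$

Call $r\in V_h\otimes S_d$ *admissible* if $r(\xi)-q_h(\xi)\in Z_h$ for every $\xi$. For $v\in W_h$, the polynomial $b(q_{hd},v)+(f,v)$ belongs to $S_d$ and is orthogonal to $S_d$, so $q_{hd}$ is admissible. Moreover, $q_h-q_{hd}$ is energy-orthogonal to $Z_h\otimes S_d$. Hence

$$
\|q_h-q_{hd}\|_E=\min\{\|q_h-r\|_E: r\text{ admissible}\}. \tag{2.4}
$$

When $f=0$ we put $K(\xi):=\ell(q_h(\xi))$ and $K_d:=\langle\ell(q_{hd})\rangle$. Testing the equations with their solutions gives

$$
\langle K\rangle=\|q_h\|_E^2,\qquad K_d=\|q_{hd}\|_E^2,\qquad \|q_h-q_{hd}\|_E^2=\langle K\rangle-K_d. \tag{2.5}
$$

**2.3. The flow cell.** Our lower bounds concern a standard configuration. Let $D=(0,1)^2$ and $f=0$. Let $g=1$ on the inlet $x_1=0$ and $g=0$ on the outlet $x_1=1$, with no flow through the other two sides. Take $V_h=RT_0$ and $W_h=P_0$ on a conforming triangulation. Every $r\in Z_h$ is then divergence-free, and $\ell(r)$ is its flux through any vertical cross-section of $D$. Thus $K$ is the outflow, or effective permeability, and $K_d$ is the SG approximation of its mean. For each $\xi$,

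$$
K(\xi)=\max_{r\in Z_h\setminus\{0\}}\frac{\ell(r)^2}{a(r,r)}. \tag{2.6}
$$

## 3. A filter for chaos expansions.

To use (2.4) we need a linear map into $S_d$. It must not depend on $x$, or it would destroy the divergence constraint. By (2.3), it should be stable in all the norms $\|\cdot\|_s$ with $|s|\le\sigma$. Truncating the chaos expansion is unsuitable: for $s\neq0$, the norm of the projection onto degree $k$ grows exponentially in $\sqrt k$, as for the shifted harmonic oscillator in [15, Theorem 2.6].

Instead we use the entire function $\varphi(t):=\cosh(\pi\sqrt t/\sigma)$ and the numbers

$$
F_k:=\frac1{k!}\int_0^\infty\varphi(t)\,t^ke^{-t}\,dt=\sum_{j\ge0}\frac{(k+1)_j}{(2j)!}\Big(\frac\pi\sigma\Big)^{2j}={}_1F_1\Big(k+1;\frac12;\frac{\pi^2}{4\sigma^2}\Big), \tag{3.1}
$$

where $(k+1)_j=(k+j)!/k!$. Define

$$
\Lambda_d=\Lambda_d(\sigma):=\prod_{k>d}\frac{F_k+F_0}{F_k-F_0}. \tag{3.2}
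$$

LEMMA 3.1. *For $\sigma>0$ and $d\in\mathbb N_0$, we have $\sum_kF_k^{-1}<\infty$ and $0<\log\Lambda_d\le\pi F_0\,\Theta(\sigma,d)$. If $\sigma\ge1$, then $F_0<34$.*

*Proof.* Put $y_k=\pi\sqrt k/(2\sigma)$. Since $(k+1)_j\ge k^j+j!$ for $j\ge1$, the series in (3.1) gives

$$
F_k-F_0\ge\varphi(k)-1=2\sinh^2y_k.
$$

This proves summability. As $F_0\ge1$, Bernoulli's inequality gives, for $k\ge1$,

$$
1<\frac{F_k+F_0}{F_k-F_0}\le1+\frac{F_0}{\sinh^2y_k}\le(\coth y_k)^{2F_0}.
$$

We use $\log\coth y=2\sum_{j\text{ odd}}e^{-2jy}/j$ and bound the sum over $k>d$ by the integral over $(d,\infty)$. This yields

$$
\log\Lambda_d\le8F_0\sum_{j\text{ odd}}\frac1j\Big(\frac{\sigma\sqrt d}{j\pi}+\frac{\sigma^2}{j^2\pi^2}\Big)e^{-j\pi\sqrt d/\sigma}\le\frac{8F_0\Theta}{\pi}\sum_{j\text{ odd}}\frac1{j^2}=\pi F_0\Theta.
$$

Finally, $F_0=1+\sqrt{\pi x}\,e^x\operatorname{erf}\sqrt x$ with $x=\pi^2/(4\sigma^2)$, and this is less than $34$ for $x\le\pi^2/4$. □

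Let $\mathcal F$ be the operator on polynomials defined by $\mathcal F\psi_\alpha=F_{|\alpha|}\psi_\alpha$. It is not symmetric with respect to $(\cdot,\cdot)_s$ when $s\ne0$, but its symmetric part is nonnegative. The proof uses the Bargmann transform [5] and the positivity of operators with nonnegative anti-Wick symbols [6].

LEMMA 3.2. *If $|s|\le\sigma$, then $(\mathcal Fv,v)_s\ge0$ for every real polynomial $v$ on $\mathbb R^M$.*

*Proof.* Each space $\operatorname{span}\{\psi_\alpha:|\alpha|=k\}$ is invariant under orthogonal changes of variables. We may therefore assume that the shift is $(s,0,\dots,0)$, with $s$ now a scalar. Write $v=\sum_\beta v_\beta(\xi_1)\psi_\beta(\xi_2,\dots,\xi_M)$. Then

$$
(\mathcal Fv,v)_s=\sum_\beta(\mathcal F_{|\beta|}v_\beta,v_\beta)_s,\qquad\text{where }\ \mathcal F_j\psi_n:=F_{n+j}\psi_n .
$$

It suffices to treat each univariate operator $\mathcal F_j$.

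Put $\varphi_0=\varphi$ and, for $j\ge1$,

$$
\varphi_j(t)=\frac1{(j-1)!}\int_0^\infty\varphi(t+r)\,r^{j-1}e^{-r}\,dr.
$$

These functions are entire, have nonnegative Taylor coefficients, and are $O(e^{\pi\sqrt{|t|}/\sigma})$. The convolution rule for gamma densities gives

$$
\frac1{n!}\int_0^\infty\varphi_j(t)\,t^ne^{-t}\,dt=F_{n+j}. \tag{3.3}
$$

The transform $\mathcal Bv(z):=\langle v(z+\cdot)\rangle$ commutes with translations and maps $\psi_n$ to $z^n/\sqrt{n!}$. These monomials are orthonormal for the measure $\mu$ on $\mathbb C$ with density $\pi^{-1}e^{-|z|^2}$. Hence

$$
(v,w)_s=\int\mathcal Bv(z+s)\,\overline{\mathcal Bw(z+s)}\,d\mu.
$$

For polynomials $P$ and $W$ in $z$ one has $\int\bar zP\,\overline W\,d\mu=\int P'\,\overline W\,d\mu$. Set $\zeta=\bar z(z+s)$ and apply this identity $k$ times to $P=(z+s)^{n+k}$. We obtain

$$
\int\zeta^k(z+s)^n\,\overline W\,d\mu=(n+1)_k\int(z+s)^n\,\overline W\,d\mu.
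$$

Now sum the Taylor series of $\varphi_j$, using dominated convergence. By (3.3), inserting $\varphi_j(\zeta)$ in place of $\zeta^k$ produces the factor $F_{n+j}$. By linearity,

$$
(\mathcal F_jv,v)_s=\int\varphi_j(\zeta)\,|\mathcal Bv(z+s)|^2\,d\mu. \tag{3.4}
$$

For every $r\ge0$,

$$
\begin{aligned}
2\big(\operatorname{Im}\sqrt{\zeta+r}\big)^2&=|\zeta+r|-\operatorname{Re}(\zeta+r)\le|\zeta|-\operatorname{Re}\zeta\\
&\le\tfrac12\big(|z|^2+|z+s|^2\big)-\operatorname{Re}\big(\bar z(z+s)\big)=\tfrac12s^2.
\end{aligned}
$$

So $\pi\sqrt{\zeta+r}/\sigma$ has imaginary part in $[-\pi/2,\pi/2]$, and $\operatorname{Re}\varphi(\zeta+r)\ge0$. It follows that $\operatorname{Re}\varphi_j(\zeta)\ge0$. Taking real parts in (3.4) completes the proof. □

The filter is a Blaschke product in $\mathcal F$ whose zeros are the eigenvalues belonging to the unwanted degrees. Define

$$
Rv:=\sum_{|\alpha|\le d}\chi_{|\alpha|}\,\langle v\psi_\alpha\rangle\,\psi_\alpha,\qquad \chi_n:=\Lambda_d\prod_{k>d}\frac{F_k-F_n}{F_k+F_n}. \tag{3.5}
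$$

The products converge by Lemma 3.1. Note that $\chi_0=1$ and that $\chi_n=0$ for $n>d$.

THEOREM 3.3. *For every $M$, the operator $R$ maps into $S_d$ and satisfies $R1=1$. If $|s|\le\sigma$ and $\|v\|_s<\infty$, then*

$$
\langle Rv\rangle=\langle v\rangle,\qquad\|Rv\|_s\le\Lambda_d\|v\|_s.
$$

*Proof.* Only the inequality needs proof. For $\lambda>0$ and any polynomial $w$, Lemma 3.2 gives

$$
\|(\lambda+\mathcal F)w\|_s^2-\|(\lambda-\mathcal F)w\|_s^2=4\lambda(\mathcal Fw,w)_s\ge0.
$$

Thus the Cayley transform $(\lambda-\mathcal F)(\lambda+\mathcal F)^{-1}$ is a contraction on each finite-dimensional space $(S_n,\|\cdot\|_s)$. On that space, $R/\Lambda_d$ is the limit of the products of these transforms for $\lambda=F_{d+1},F_{d+2},\dots$. This proves the inequality for polynomials.

Polynomials are dense for $\|\cdot\|_s$. The functionals $v\mapsto\langle v\psi_\alpha\rangle$ are continuous in this norm by the Cauchy–Schwarz inequality. The general case follows. □

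## 4. Error bounds.

We now apply the filter to the finite element flux.

THEOREM 4.1. *Let the coefficient satisfy* (2.1) *with $\sigma>0$, and let $f$ and $g$ be deterministic. For every $M$, every pair $V_h,W_h$ as in Section 2.2 and every $d\ge0$,*

$$
\|q_h-q_{hd}\|_E^2\le(\Lambda_d^2-1)\,\|q_h\|_E^2. \tag{4.1}
$$

*If $f=0$, then in addition*

$$
K_d\le\langle K\rangle\le\Lambda_d^2\,K_d. \tag{4.2}
$$

*Proof.* Let $r=Rq_h\in V_h\otimes S_d$, where $R$ acts in the variable $\xi$. Theorem 3.3 and (2.3) give $\|r\|_E\le\Lambda_d\|q_h\|_E$. Since $R1=1$,

$$
b(r,v)=R\,[b(q_h,v)]=-(f,v)\qquad\forall v\in W_h,
$$

so $r$ is admissible. Test (2.2) with $r-q_h\in Z_h$ and take expectations. Because $R$ preserves the mean,

$$
\langle a(q_h,r-q_h)\rangle=\ell(\langle r-q_h\rangle)=0. \tag{4.3}
$$

Therefore $\|r-q_h\|_E^2=\|r\|_E^2-\|q_h\|_E^2$, and (4.1) follows from (2.4).

Let $f=0$. The first inequality in (4.2) follows from (2.5). Now $r\in Z_h\otimes S_d$, so the SG equations give

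$$
\langle K\rangle=\langle\ell(r)\rangle=\langle a(q_{hd},r)\rangle\le K_d^{1/2}\,\Lambda_d\,\langle K\rangle^{1/2}.
$$

This is the second inequality. □

The enclosure (4.2) contains no unknown constant. For $\sigma=1$, evaluating (3.2) gives $\Lambda_d^2\approx1.17,\ 1.09,\ 1.05$ for $d=3,4,5$. At the largest values used in the experiments of [17], $\sigma_G=1$ and $d=4$, the mean finite element outflow of a flow cell thus exceeds its SG value by less than $10\%$, whatever the correlation function, $M$ and the mesh.

The theorem also has a matrix form. Let $A(\xi)$ be the matrix of $a$, and put $S(\xi)=BA(\xi)^{-1}B^\top$ and $\widehat S=\widehat B\widehat A^{-1}\widehat B^\top$. Write $[\widehat S^{-1}]_{00}$ for the diagonal block of $\widehat S^{-1}$ belonging to the constant polynomial. When $g=0$, the matrices $\langle S^{-1}\rangle$ and $[\widehat S^{-1}]_{00}$ map the load vector to the coefficients of $\langle u_h\rangle$ and $\langle u_{hd}\rangle$, respectively.

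COROLLARY 4.2. *Suppose that all the vectors $s(x)$ lie in a ball of radius $\sigma'>0$, with any centre. Then the eigenvalues of $\langle S^{-1}\rangle^{-1}[\widehat S^{-1}]_{00}$ lie in $[1,\Lambda_d(\sigma')^2]$.*

*Proof.* Take $g=0$. Construct $R$ with $\sigma'$ in place of $\sigma$, and conjugate it by the translation to the centre of the ball. The resulting operator maps into $S_d$, reproduces constants, and has norm at most $\Lambda_d(\sigma')$ for every $\|\cdot\|_{s(x)}$. It need not preserve the mean, but (4.3) still holds because $\ell=0$. So (4.1) holds with $\Lambda_d(\sigma')$.

Since $\ell=0$, we also have $\|q_{hd}\|_E^2=\|q_h\|_E^2+\|q_h-q_{hd}\|_E^2$. For an arbitrary load vector $\mathbf f$, we have $\|q_h\|_E^2=\mathbf f^\top\langle S^{-1}\rangle\mathbf f$ and $\|q_{hd}\|_E^2=\mathbf f^\top[\widehat S^{-1}]_{00}\mathbf f$. The assertion follows. □

REMARK 4.3. *The proof of Theorem 4.1 does not use the dimension of $D$. It also gives* (4.1) *for the primal SG method in the primal energy norm. Indeed, $T_M$ is again of the form* (2.1)*, and $R$ preserves deterministic Dirichlet values.*

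## 5. A two-layer medium.

Consider the flow cell on any triangulation, with $M=1$ and

$$
T_M^{-1}=e^{\sigma\xi}\ \text{ for }x_1<\tfrac12,\qquad T_M^{-1}=e^{-\sigma\xi}\ \text{ for }x_1>\tfrac12. \tag{5.1}
$$

The log-permeability has mean zero and variance $\sigma^2$ at every point. In this section $\sigma\ge1$, and $c,C$ denote positive absolute constants.

Put $w(\xi)=\cosh(\sigma\xi)$ and $\|v\|_w^2=\langle w|v|^2\rangle$. The constant field $e_1=(1,0)$ lies in $Z_h$, and $a(e_1,r)=w\,\ell(r)$ for all $r\in Z_h$. It follows that

$$
K=1/w,\qquad q_h=Ke_1,\qquad q_{hd}=p_de_1,
$$

where $p_d$ is the orthogonal projection of $K$ onto $S_d$ for the norm $\|\cdot\|_w$. In particular,

$$
\langle K\rangle=\|K\|_w^2\ge c/\sigma,\qquad K_d=\langle p_d\rangle=\|p_d\|_w^2. \tag{5.2}
$$

**5.1. Fourier transforms of polynomials.** Write $\widetilde v(\omega):=\langle ve^{i\omega\xi}\rangle$. The Cauchy–Schwarz inequality gives

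$$
|\widetilde v(\omega)|\le\langle K\rangle^{1/2}\|v\|_w. \tag{5.3}
$$

For polynomials this can be improved by shifting the contour. We control the shift with a Szegő function for the weight, a classical device from the theory of orthogonal polynomials [18].

LEMMA 5.1. *There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge0$, $\omega\ge0$ and $1\le m\le\sigma^2$ be real numbers, and let $p$ be a polynomial of degree at most $t$. Then*

$$
|\widetilde p(\omega)|\le\Big(\frac{C_1\,m\,e^{-\pi\omega/\sigma}}{\Theta(\sigma,t)}\Big)^m\langle K\rangle^{1/2}\|p\|_w .
$$

*Proof.* Let $n=\lceil(\sqrt t+\sigma)^2\rceil$, $L=2\sqrt n$ and $y=\pi m/\sigma$. Then

$$
n\ge t+1,\qquad\sqrt t+\sigma\le\sqrt n\le\sqrt t+2\sigma,\qquad y^2\le\pi^2m. \tag{5.4}
$$

For $z\notin[-L,L]$ write $z=\sqrt n(\zeta+\zeta^{-1})$ with $|\zeta|<1$. Using the principal branch of $\arcsin$, put

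$$
\Phi(z)=\zeta^n\exp\Big(-\frac n2(1+\zeta^2)+\frac\sigma\pi\,z\arcsin\frac Lz\Big).
$$

The function $p\Phi$ is bounded and holomorphic off $[-L,L]$ and vanishes at infinity. It is therefore the Cauchy integral of its jump across this interval. On both sides of the interval,

$$
|\Phi(x\pm i0)|^2=e^{\sigma|x|-x^2/2}\le2w(x)e^{-x^2/2}.
$$

Plancherel's theorem now gives

$$
\int_{\mathbb R}|(p\Phi)(x+iy)|^2dx\le C\|p\|_w^2. \tag{5.5}
$$

On the line $z=x+iy$, write $|e^{-z^2/4}/\Phi(z)|=e^{U-V}$, where

$$
U=n\Big(-\log|\zeta|+\tfrac14\operatorname{Re}(\zeta^2-\zeta^{-2})\Big),\qquad V=\frac\sigma\pi\operatorname{Re}\Big(z\arcsin\frac Lz\Big).
$$

To bound $U$, let $\zeta=e^{-r-i\theta}$, so that $y=2\sqrt n\sinh r\sin\theta$. Since $r\le\sinh r$ and $0\le\cosh r-1\le\sinh r$,

$$
\begin{aligned}
U&=n\big(r+\sinh r\cosh r\,(2\sin^2\theta-1)\big)\\
&\le n\,(2\sinh r+\sinh^2r)\sin^2\theta\le y\sqrt n+y^2/4.
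\end{aligned} \tag{5.6}
$$

To bound $V$, we may assume $x\ge0$ by symmetry. Then $\arcsin(L/z)=\phi-i\beta$ with $0\le\phi<\pi/2$ and $\beta>0$, and $V=m(x\phi/y+\beta)$. We have

$$
\sin^2\phi+\sinh^2\beta=L^2/|z|^2,\qquad\sin\phi\cosh\beta=Lx/|z|^2.
$$

The first identity gives $L/|z|\le\cosh\beta\le(1+L^2/|z|^2)^{1/2}$. Put $X=\min(x,L)/y$. Then

$$
\beta\ge\max\{0,\log(L/|z|)\}\ge\log(L/y)-\log(1+X).
$$

If $x\ge y$, the second identity gives

$$
x\phi\ge\frac{Lx^2}{|z|\,(|z|^2+L^2)^{1/2}}\ge\frac{\min(x,L)}{\sqrt6}.
$$

If $x<y$, then $X<1$. In both cases $x\phi/y\ge(X-1)/3$. Using $\log(1+X)\le1+X/6$, we obtain

$$
V\ge m\big(\log(L/y)+X/6-4/3\big). \tag{5.7}
$$

Combining (5.6) and (5.7), and then using (5.4), we find

$$
\Big|\frac{e^{-z^2/2}}{\Phi(z)}\Big|\le e^{y\sqrt n+y^2/2+4m/3}\Big(\frac yL\Big)^mY(x)\le\Big(\frac{Cm}{\Theta(\sigma,t)}\Big)^mY(x),
$$

where $Y(x)=\exp\big(-x^2/4-\sigma\min(|x|,L)/(6\pi)\big)$. As $L\ge2$, we have $\int Y^2dx\le C/\sigma\le C\langle K\rangle$. Finally,

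$$
\widetilde p(\omega)=\frac1{\sqrt{2\pi}}\int_{\operatorname{Im}z=y}(p\Phi)(z)\,\frac{e^{-z^2/2}}{\Phi(z)}\,e^{i\omega z}\,dz,
$$

and $|e^{i\omega z}|=e^{-m\pi\omega/\sigma}$ on this line. Apply the Cauchy–Schwarz inequality and (5.5). Since $m\ge1$, the remaining constant can be absorbed in $C_1^m$. □

**5.2. Matching lower bound.** When $\Theta$ is large, Lemma 5.1 bounds $K_d$ directly. When $\Theta$ is small, we combine it with Theorem 4.1 in a telescoping argument, as in Bernstein's inverse theorems of approximation theory.

THEOREM 5.2. *There is an absolute constant $c>0$ such that, for the flow cell with coefficient* (5.1)*, every triangulation, every $\sigma\ge1$ and every $d\ge0$,*

$$
c\,\Theta(\sigma,d)\le\log\frac{\langle K\rangle}{K_d}\le68\pi\,\Theta(\sigma,d). \tag{5.8}
$$

*The upper bound holds for every coefficient satisfying* (2.1).

*Proof.* The upper bound follows from (4.2) and Lemma 3.1. Write $\Theta=\Theta(\sigma,d)$ and note that $\Theta\le\sigma^2$.

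Suppose first that $\Theta\ge eC_1$. Apply Lemma 5.1 to $p_d$ with $t=d$, $\omega=0$ and $m=\Theta/(eC_1)$. By (5.2), $K_d\le e^{-m}\langle K\rangle^{1/2}K_d^{1/2}$. Thus $\log(\langle K\rangle/K_d)\ge2m$, as required.

Now suppose that $\Theta<eC_1$. Let $J=\lfloor\sqrt d/\sigma\rfloor$ and, for $0\le j\le J$, put

$$
t_j=(\sqrt d-j\sigma)^2,\qquad\Theta_j=\Theta(\sigma,t_j),\qquad v_j=p_{\lfloor t_j\rfloor}.
$$

Let $v_{J+1}=0$. From (1.2) and $\sigma\ge1$,

$$
\tfrac12e^\pi\le\Theta_{j+1}/\Theta_j\le e^\pi\quad(j<J),\qquad\Theta_J\ge e^{-\pi},\qquad\Theta(\sigma,\lfloor t\rfloor)\le e^\pi\Theta(\sigma,t).
$$

The $v_j$ are orthogonal projections of $K$ onto nested spaces. Hence

$$
\|v_j-v_{j+1}\|_w^2\le\|K-v_{j+1}\|_w^2\le C\,\Theta_j\langle K\rangle,\qquad0\le j\le J.
$$

For $j<J$ the last step uses (2.5) and the upper bound in (5.8). For $j=J$ it uses $\Theta_J\ge e^{-\pi}$.

Apply Lemma 5.1 with $m=1$ and $t=t_j$ to each term of $p_d=\sum_j(v_j-v_{j+1})$. Since the $\Theta_j$ increase geometrically,

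$$
|\widetilde{p_d}(\omega)|\le Ce^{-\pi\omega/\sigma}\langle K\rangle\sum_{j=0}^J\Theta_j^{-1/2}\le C_2\,e^{-\pi\omega/\sigma}\,\Theta^{-1/2}\langle K\rangle\qquad(\omega\ge0), \tag{5.9}
$$

with an absolute constant that we take to satisfy $C_2\ge(eC_1)^{1/2}$.

The transform of the exact outflow decays at only half this exponential rate. The Fourier transform of $\operatorname{sech}$ and the inequality $\cosh(x-x')\le e^{|x|}\cosh x'$ give

$$
\widetilde K(\omega)=\frac1{2\sigma}\int_{\mathbb R}\operatorname{sech}\Big(\frac{\pi(\omega-t)}{2\sigma}\Big)e^{-t^2/2}\,dt\ge e^{-\pi\omega/(2\sigma)}\langle K\rangle. \tag{5.10}
$$

Choose $\omega>0$ with $e^{-\pi\omega/(2\sigma)}=\delta:=\Theta^{1/2}/(2C_2)$. By (5.9) and (5.10), $|\widetilde K(\omega)-\widetilde{p_d}(\omega)|\ge\delta\langle K\rangle/2$. Using (5.3), we conclude that

$$
\log\frac{\langle K\rangle}{K_d}\ge1-\frac{K_d}{\langle K\rangle}=\frac{\|K-p_d\|_w^2}{\langle K\rangle}\ge\frac{\delta^2}4=\frac{\Theta}{16C_2^2}.\qquad\square
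$$

**5.3. The required degree.** Let $d_*(\sigma,\varepsilon)$ be the least $d$ such that $\|q_h-q_{hd}\|_E\le\varepsilon\|q_h\|_E$ for every problem and discretization of Sections 2.1–2.2 with $|s(x)|\le\sigma$.

COROLLARY 5.3. *For $\sigma\ge1$ and $0<\varepsilon\le\frac12$,*

$$
d_*(\sigma,\varepsilon)=\frac{\sigma^2}{\pi^2}\big(\mathcal L+\log\mathcal L+O(1)\big)^2,\qquad\mathcal L:=\log\frac{\sigma^2}{\varepsilon^2},
$$

*where the $O(1)$ term is bounded by an absolute constant.*

*Proof.* By (4.1) and Lemma 3.1, a condition $\Theta\le c\varepsilon^2$ is sufficient. By (2.5) and Theorem 5.2, a condition $\Theta\le C\varepsilon^2$ is necessary. With $\eta=\pi\sqrt d/\sigma$, each has the form

$$
\eta-\log(1+\eta/\pi)\ge\mathcal L+\text{const}.
$$

The left side has derivative between $2/3$ and $1$ for $\eta\ge0$. At $\eta=\mathcal L+\log\mathcal L$ it differs from $\mathcal L$ by a bounded amount, because $\mathcal L\ge\log4$. Rounding $d$ to an integer changes $\eta$ by at most $\pi$. □

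REMARK 5.4. *Let $d\sim\gamma\,\sigma^2\log^2\sigma$ as $\sigma\to\infty$. If $\gamma>4/\pi^2$, then $\Theta\to0$ and the relative error tends to zero uniformly over all problems. If $\gamma<4/\pi^2$, then $\Theta$ grows at least like a positive power of $\sigma$. For the two-layer medium, $K_d/\langle K\rangle$ then tends to zero faster than any power of $1/\sigma$.*

## 6. General correlation matrices.

The layers in (5.1) are perfectly anticorrelated, but the order $\sigma^2\log^2\sigma$ does not depend on this. Fix a triangulation of the flow cell and a unit vector $k_\tau\in\mathbb R^M$ for each triangle $\tau$. Let

$$
T_M(x,\xi)=\exp(\sigma\,k_\tau\cdot\xi),\qquad x\in\tau. \tag{6.1}
$$

Up to a constant factor, every elementwise constant lognormal field whose logarithm has constant mean and variance is of this form. The correlations are $k_\tau\cdot k_{\tau'}$. In this section, constants may depend on the triangulation, $M$ and the $k_\tau$, but not on $\sigma$, $d$ or $\xi$.

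A *chain* is a sequence of distinct triangles in which consecutive members share an edge, the first has an edge on the inlet, and the last has an edge on the outlet. Let $N_c$ be the number of chains, and define the 1-Lipschitz function

$$
H(\xi):=\max_{\text{chains }P}\ \min_{\tau\in P}\ k_\tau\cdot\xi .
$$

The next lemma is a finite form of the critical path principle of [1].

LEMMA 6.1. *For the coefficient* (6.1)*, $ce^{\sigma H(\xi)}\le K(\xi)\le Ce^{\sigma H(\xi)}$.*

*Proof.* Through their edge fluxes, the elements of $Z_h$ correspond to flows from the inlet to the outlet in the dual graph of the triangulation. The unit flow $r$ along a chain $P$ has $a(r,r)\le C\exp(-\sigma\min_{\tau\in P}k_\tau\cdot\xi)$. With (2.6), this gives the lower bound.

Conversely, let $r\in Z_h$ with $\ell(r)=1$. Decompose it into cycles and flows along chains, all oriented with the edge fluxes of $r$. Some chain carries a flow of at least $1/N_c$. On each of its triangles $\int_\tau|r|^2dx\ge c$, so $a(r,r)\ge ce^{-\sigma H(\xi)}$. Now use (2.6) again. □

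THEOREM 6.2. *Consider the flow cell with a fixed triangulation and the coefficient* (6.1)*. Assume that there is no chain along which $k_\tau$ is constant. Then there are $c_0>0$ and $\sigma_0>1$, depending on the triangulation and the vectors $k_\tau$, such that*

$$
K_d\le\sigma^{-c_0\sigma}\langle K\rangle\qquad\text{whenever }\ \sigma\ge\sigma_0\ \text{ and }\ \sqrt d\le c_0\,\sigma\log\sigma.
$$

*Proof.* Throughout, $\sigma$ is large and $d\le\sigma^3$.

*Step 1: bounds for $K$.* For a chain $P$, let $m_P$ be the point of $\operatorname{conv}\{k_\tau:\tau\in P\}$ nearest the origin, and put $\kappa=\max_P|m_P|$. The hypothesis gives $|m_P|<1$. Any convex combination representing $m_P$ therefore gives positive weights $\theta',\theta''$ to two distinct vectors $k',k''$. With $\nu_P=\min(\theta',\theta'')(k'-k'')\ne0$, we have

$$
\min_{\tau\in P}k_\tau\cdot\xi\le m_P\cdot\xi-|\nu_P\cdot\xi|.
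$$

By Lemma 6.1,

$$
K(\xi)\rho(\xi)\le C\exp\Big(\tfrac12\kappa^2\sigma^2-\sigma\min_P|\nu_P\cdot\xi|\Big). \tag{6.2}
$$

Take a chain with $|m_P|=\kappa$. The nearest point property gives $k_\tau\cdot m_P\ge\kappa^2$ for $\tau\in P$, so $H(\sigma m_P)\ge\sigma\kappa^2$. Integrating $K\rho$ over the unit ball centred at $\sigma m_P$, we obtain

$$
\langle K\rangle\ge\exp\big(\tfrac12\kappa^2\sigma^2-C\sigma\big). \tag{6.3}
$$

*Step 2: bounds for the computed outflow.* Let $Q=\ell(q_{hd})/K_d^{1/2}\in S_d$ and $\Psi=Q\rho$. The function $\Psi$ is entire. By (2.5) and (2.6),

$$
\int_{\mathbb R^M}\Psi\,d\xi=K_d^{1/2},\qquad\langle Q^2/K\rangle\le1. \tag{6.4}
$$

Expansion in Legendre polynomials shows that $Q(\xi)^2$ is at most $(d+1)^{2M}$ times the average of $Q^2$ over any axis-parallel cube containing $\xi$. On such a cube of side $(\sigma+|\xi|)^{-1}$, the function $\rho/K$ varies by a bounded factor. Hence (6.4) gives

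$$
Q(\xi)^2\rho(\xi)/K(\xi)\le C(d+1)^{2M}(\sigma+|\xi|)^M.
$$

Multiplying by (6.2) yields

$$
\log|\Psi(\xi)|\le\tfrac14\kappa^2\sigma^2+C_3\log\sigma-\tfrac12\sigma\min_P|\nu_P\cdot\xi|,\qquad|\xi|\le2\sigma^2. \tag{6.5}
$$

We also need a crude bound at complex points. The Hermite recurrence gives $\langle|\xi|^2Q^2\rangle\le4M(d+1)\langle Q^2\rangle$, and $K\le Ce^{\sigma|\xi|}$. Jensen's inequality for the probability density $Q^2\rho/\langle Q^2\rangle$ then gives

$$
C\ge\langle Q^2e^{-\sigma|\xi|}\rangle\ge\langle Q^2\rangle\,e^{-2\sigma\sqrt{M(d+1)}}.
$$

Fix a unit vector $\mathbf e\in\mathbb R^M$ with $\nu_P\cdot\mathbf e\ne0$ for all $P$. Differentiation along $\mathbf e$ has $L^2_\rho$ operator norm at most $\sqrt d$ on $S_d$. By Taylor's formula, translation by $iy\mathbf e$ has norm at most $e^{|y|\sqrt d}$. Expand $Q(\cdot+iy\mathbf e)$ in the $\psi_\alpha$ and use the bound $|\psi_\alpha(\xi)|\le e^{|\xi|^2/4}$ from [14]. Since $|\rho(\xi+iy\mathbf e)|=\rho(\xi)e^{y^2/2}$, this gives

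$$
\log|\Psi(\xi+iy\mathbf e)|\le C\sigma(\sigma+\sqrt d)-\tfrac14|\xi|^2,\qquad\xi\in\mathbb R^M,\quad0\le y\le\sigma. \tag{6.6}
$$

*Step 3: a contour shift.* Fix $\xi$ with $|\xi|\le\sigma^2$. The function

$$
U(z)=\log|\Psi(\xi+z\mathbf e)|-\tfrac14\kappa^2\sigma^2-C_3\log\sigma
$$

is subharmonic, and (6.6) shows that $U\le C\sigma(\sigma+\sqrt d)$ in the strip $0\le\operatorname{Im}z\le\sigma$. On the real axis $U\le0$. This follows from (6.5) where $|\xi+t\mathbf e|\le2\sigma^2$, and from (6.6) elsewhere. Moreover, (6.5) gives

$$
U(t)\le-c\sigma\operatorname{dist}(t,\mathcal X)\quad\text{for }|t|\le\sigma,\qquad\mathcal X:=\Big\{-\frac{\nu_P\cdot\xi}{\nu_P\cdot\mathbf e}:P\text{ a chain}\Big\}.
$$

The harmonic measure of the strip at $z=i$ gives mass $1/\sigma$ to the upper side. On the real axis its density is

$$
\frac{\sin(\pi/\sigma)}{2\sigma\big(\cosh(\pi t/\sigma)-\cos(\pi/\sigma)\big)},
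$$

which is at least $c/t^2$ for $1\le t\le\sigma$. The set $\mathcal X$ has at most $N_c$ points. So $\operatorname{dist}(t,\mathcal X)\ge2^j/(4N_c)$ on at least half of each interval $[2^j,2^{j+1}]$, and

$$
\int_1^\sigma\operatorname{dist}(t,\mathcal X)\,t^{-2}\,dt\ge c\log\sigma.
$$

Bounding $U(i)$ by the Poisson integral of its boundary values gives

$$
U(i)\le-c_1\sigma\log\sigma+C(\sigma+\sqrt d),
$$

with $c_1>0$ independent of $\xi$. If $c_0$ is small and $\sqrt d\le c_0\sigma\log\sigma$, then $U(i)\le-\frac12c_1\sigma\log\sigma$.

By Cauchy's theorem and (6.4), $K_d^{1/2}=\int\Psi(\xi+i\mathbf e)\,d\xi$. We use the bound for $U(i)$ where $|\xi|\le\sigma^2$ and (6.6) elsewhere, and obtain

$$
K_d^{1/2}\le\sigma^C\exp\big(\tfrac14\kappa^2\sigma^2-\tfrac12c_1\sigma\log\sigma\big)+e^{-\sigma^4/5}.
$$

With (6.3), this gives $K_d/\langle K\rangle\le\exp(-c_1\sigma\log\sigma+C\sigma)$. The theorem follows on taking $c_0<c_1$. □

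Every chain contains at least two triangles. The hypothesis therefore holds whenever no two triangles have correlation one. An example is a Matérn field, such as the one in [17], sampled at the element centroids. For each such field and each fixed $\varepsilon\in(0,1)$, Theorems 4.1 and 6.2 show that the least degree giving relative energy error $\varepsilon$ has exact order $\sigma^2\log^2\sigma$ as $\sigma\to\infty$.

REMARK 6.3. *The hypothesis cannot be dropped. Suppose that $k_\tau=k$ along a chain. Test the SG equations with the unit flow along that chain, multiplied by $\sum_{n\le d}\sigma^n\psi_n(k\cdot\xi+\sigma)/\sqrt{n!}$. This gives $K_d\ge ce^{-\sigma^2/2}\sum_{n\le d}\sigma^{2n}/n!$, while Lemma 6.1 gives $\langle K\rangle\le Ce^{\sigma^2/2}$. Hence $K_d\ge c\langle K\rangle$ as soon as $d\ge2\sigma^2$.*

## 7. Conclusions.

For lognormal Darcy flow with deterministic data, the chaos degree that guarantees a given relative energy error in the flux can be chosen from the pointwise variance alone. The product (3.2) provides such a choice, together with a guaranteed enclosure of the mean finite element outflow. For $\sigma\ge1$, the best possible choice is given by Corollary 5.3 and grows like $(4/\pi^2)\sigma^2\log^2\sigma$ at fixed tolerance. On a fixed flow cell mesh, the same order is needed for every field (6.1) without a perfectly correlated channel. Robustness of a preconditioner for (1.1) with respect to $\sigma$ should therefore be assessed with $d$ growing at this rate.

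Our bounds do not address the errors due to the mesh or to the truncation of the Karhunen–Loève expansion. They also do not assert mean-square convergence of the full pressure field, which is a separate matter (cf. [16]). Theorem 6.2 leaves open the leading constant in the required degree for a given correlation matrix.
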